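# Margin Bounds without a Complexity Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** McAllester's PAC-Bayesian margin bound pays for the margin $\gamma$ twice. It adds $1/(m\gamma^2)$ to the training error, and it then allows a deviation governed by the complexity term $\ln(m\gamma^2)/\gamma^2$. We ask whether the second payment is needed when the classifier is the support vector machine itself, and show that it is not. With high probability the error of the maximum margin classifier is at most $1/(m\gamma^2)$, with leading constant one, plus a sampling term. The best previous constant was about 648. Our constant is optimal, and so is the exponential rate of our tail bound. The proof rests on a sharp weighted count of the sets of examples that are misclassified once they are deleted from a sample. We also give bounds for machines with an offset and with soft margins.

## 1 Introduction

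Most margin bounds hold for every weight vector at once, although their usual purpose is to justify one particular vector, the support vector machine (SVM). This paper determines how much is gained by asking only about that vector.

Let $D$ be a distribution on pairs $\langle x,y\rangle$ with $x\in R^d$, $\|x\|=1$ and $y\in\{-1,1\}$, and let $S$ be an IID sample of $m\ge2$ pairs. For a unit vector $w$, let $\ell_\gamma(w,D)$ be the probability that $y(w\cdot x)\le\gamma$, and let $\ell_\gamma(w,S)$ be the corresponding sample frequency. Write $k=m\gamma^2$ and $\ln^+a=\max(0,\ln a)$. Let $KL^+(p\|q)$ be the divergence between Bernoulli variables with biases $p$ and $q$ when $p<q$, and zero otherwise.

Building on Langford and Shawe-Taylor [11], McAllester [13, Theorem 2] associates a Gibbs classifier $Q$ with each $w$ and $\gamma$. He shows that with probability at least $1-\delta$ all of these classifiers satisfy the following.

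$$KL^+\left(\ell_\gamma(w,S)+\frac1{m\gamma^2}\,\Big\|\,\ell_0(Q,D)\right)\le\frac{\frac{\ln^+k}{\gamma^2}+\frac32\ln m+\ln\frac1\delta+3}{m-1}\tag{1}$$

He derives a similar bound for $w$ itself, and studies both in the "thermodynamic limit", where $k$ and $\ell_\gamma(w,S)$ are fixed and $m\to\infty$. Only the first term in the numerator of (1), the complexity term, survives this limit. It makes the bound of order $(\ln k)/k$ when $\ell_\gamma(w,S)=0$. No bound on $\ell_0(w,D)$ that covers all $w$ can have smaller order [7, 12].

Now suppose $S$ is separable. Let $w_S$ be the maximum margin unit vector and let $\gamma$ be its margin on $S$. The leave-one-out argument of Vapnik and Chervonenkis [15] bounds the *expected* error of $w_S$ by the expectation of $1/k$ on a sample with one more point; see also [10, 16]. This does not tie the error on a given sample to the margin observed on that sample. Hanneke and Kontorovich stated a high-probability bound without the logarithm in [8]. In [9] they give a proof that does not rest on counting support vectors, and obtain the following, the best bound of this kind that we know.

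$$\ell_0(w_S,D)\le648\left(\frac1k+\frac{\ln\frac1\delta}{m}\right)\tag{2}$$

Bound (2) has the right order, but it is vacuous for $k\le648$ and does not locate the thermodynamic limit. The form of (1) suggests a precise question. Does the SVM satisfy (1) with the complexity term simply erased?

Up to rounding, it does. We show that with probability at least $1-\delta$, if $S$ is separable then the following holds.

$$KL^+\left(\frac{\lceil1/\gamma^2\rceil}{m}\,\Big\|\,\ell_0(w_S,D)\right)\le\frac{\frac32\ln m+\ln\frac4\delta}{m}\tag{3}$$

In the thermodynamic limit (3) reads $\ell_0(w_S,D)\le1/k$. We show that this is the exact worst case, and that the divergence in (3) is the exact large deviation rate. We also prove the following, which has no $\ln m$ and improves (2) whenever (2) is not vacuous.

$$\ell_0(w_S,D)\le\frac2k+\frac{3\ln\frac4\delta}{m}\tag{4}$$

For example, take $m=10^5$, $k=100$, $\delta=0.01$ and no margin errors. Then (2) exceeds one, (1) gives about 7.4%, and (3) gives less than 1.3%.

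Stable compression gives bounds without a complexity term in terms of the *number* of support vectors [2], and those of Campi and Garatti [3] have leading constant one. The margin does not control that number. For instance, the $m$ positive examples $(e_0+e_i)/\sqrt2$ are all support vectors, yet $1/\gamma^2\le2$.

Our argument follows Hanneke and Kontorovich [9] in reducing the problem to counting deletion sets by their entropy, and it uses a version of their variance identity. The contribution here is the sharp form of that count, with a new proof. It shows that $1/\gamma^2$ can be treated as if it were a number of support vectors, with no loss in the constant.

## 2 The Deletion Theorem

Fix vectors $z_1,\dots,z_n$ and a set $R\subseteq\{1,\dots,n\}$. Let $\mathcal F$ be a collection of subsets of $R$, and suppose each $B\in\mathcal F$ comes with coefficients $\alpha_1(B),\dots,\alpha_n(B)\ge0$. Define a vector, scores and a weight as follows.

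$$u(B)=\sum_{i=1}^n\alpha_i(B)z_i,\qquad s_i(B)=u(B)\cdot z_i,\qquad W(B)=\sum_{i\in R}\alpha_i(B)\|z_i\|^2$$

We call $\mathcal F$ a *deletion family over $R$* if the following hold for all $B,B'\in\mathcal F$.

- (a) If $i\in B$ then $\alpha_i(B)=0$ and $s_i(B)\le0$.
- (b) If $i\in R\setminus B$ then $s_i(B)\ge1$.
- (c) If $i\notin B\cup B'$ then $(\alpha_i(B)-\alpha_i(B'))(s_i(B)-s_i(B'))\le0$.

In our applications $z_i=y_ix_i$, and $u(B)$ is the machine trained after the examples in $B$ are deleted. Condition (a) says that it errs on all of them. Condition (c) comes from the convexity of the training problem.

**Theorem 1.** *Every deletion family satisfies the following for all $t\in(0,1)$.*

$$\sum_{B\in\mathcal F}t^{|B|}(1-t)^{W(B)}\le1\tag{5}$$

Equality holds when the $z_i$ are orthonormal, $R=\{1,\dots,n\}$, $\mathcal F$ contains every subset, and $\alpha_i(B)=1$ for $i\notin B$. Formula (5) has the form of Tuza's version [14] of the Bollobás set-pair inequality [1], with the real number $W(B)$ in place of the size of a second set.

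For $p,a\ge0$ define $\Psi$ as follows, with $0\ln0=0$.

$$\Psi(p,a)=(p+a)\ln(p+a)-p\ln p-a\ln a=\inf_{0<t<1}\left(p\ln\frac1t+a\ln\frac1{1-t}\right)\tag{6}$$

For positive integers $q$ and $j$ we have the following standard estimate [4, Lemma 17.5.1].

$$\binom{q+j}{q}\ge\sqrt{\frac{q+j}{8qj}}\;e^{\Psi(q,j)}\tag{7}$$

By (5) and (6), at most $e^{\Psi(q,j)}$ members of $\mathcal F$ have size $q$ and weight at most $j$. The orthonormal example with $n=q+j$ has $\binom{q+j}{q}$ such members, so this count is tight to within a factor $\sqrt{8\min(q,j)}$. That example appears in [9], where the upper bound is $e^{8j+2q}$. Theorem 1 is proved in the appendix.

## 3 Maximum Margin Classifiers

Write $z_i=y_ix_i$. For a separable sample, let $u$ be the shortest vector with $u\cdot z_i\ge1$ for all $i$. Then $w_S=u/\|u\|$ and $\gamma=1/\|u\|$. We abbreviate $\ell_0(w_S,D)$ by $\ell$ and $\|u\|^2=1/\gamma^2$ by $N$. For a sample that is not separable we put $N=\infty$ and $\ell=1$.

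The Kuhn-Tucker conditions give multipliers $\alpha_i\ge0$ satisfying the first two equations below. The third follows from them.

$$u=\sum_i\alpha_iz_i,\qquad\alpha_i(u\cdot z_i-1)=0,\qquad\sum_i\alpha_i=N\tag{8}$$

The ghost sample argument of [9] turns Theorem 1 into a bound on the moments of $\ell$.

**Lemma 1.** *For every integer $q\ge0$ and every $t\in(0,1)$ we have the following.*

$$\binom{m+q}{q}\,t^q\;\mathrm E\left[\ell^q(1-t)^N\right]\le1$$

*Proof.* Draw $n=m+q$ examples and let $R=\{1,\dots,n\}$. Let $\mathcal F$ consist of the sets $B$ of size $q$ such that the other $m$ examples are separable and their SVM errs on every example in $B$. Give $B$ the multipliers of this SVM, extended by zero on $B$.

Conditions (a) and (b) are immediate. For $i\notin B\cup B'$, using primes for the quantities belonging to $B'$, formula (8) gives (c) as follows.

$$(\alpha_i-\alpha_i')(s_i-s_i')=-\alpha_i(s_i'-1)-\alpha_i'(s_i-1)\le0$$

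By (8), $W(B)$ is the value of $N$ on the retained sample. Now take the expectation of (5). For each of the $\binom{m+q}{q}$ candidate sets, the retained examples form an IID sample of size $m$. Given a separable retained sample, the set belongs to $\mathcal F$ with probability $\ell^q$. □

We can now bound the tail of $\ell$ from both sides. The supremum below is over all distributions in all dimensions.

**Theorem 2.** *For every integer $j$ with $1\le j<m$ and every $\epsilon\in(0,1)$ we have the following.*

$$\mathrm P\left[\mathrm{Bin}(m,\epsilon)\le j-1\right]\;\le\;\sup_D\,\mathrm P\left[N\le j,\ \ell\ge\epsilon\right]\;\le\;4\sqrt m\;e^{-m\,KL^+(j/m\,\|\,\epsilon)}$$

*Proof.* For the upper bound we may assume $\epsilon>j/m$. Let $\pi$ be the probability of the event under a fixed $D$. Lemma 1 gives $\binom{m+q}{q}t^q(1-t)^j\epsilon^q\pi\le1$. By (7) we have $\binom{m+q}{q}\ge e^{\Psi(q,m)}/\sqrt{8m}$, and this also holds for $q=0$. Optimizing $t$ by (6) gives the following for every integer $q\ge0$.

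$$\pi\le\sqrt{8m}\;e^{-G(q)},\qquad G(q)=\Psi(q,m)-\Psi(q,j)+q\ln\epsilon$$

As a function of real $q\ge0$, $G$ has the following derivatives.

$$G'(q)=\ln\frac{\epsilon(m+q)}{j+q},\qquad G''(q)=\frac1{m+q}-\frac1{j+q}\ge-1$$

The first vanishes at $q^*=(\epsilon m-j)/(1-\epsilon)$. At this point $m+q^*=(m-j)/(1-\epsilon)$ and $j+q^*=\epsilon(m+q^*)$. Substitution gives the following.

$$G(q^*)=j\ln\frac j{m\epsilon}+(m-j)\ln\frac{m-j}{m(1-\epsilon)}=m\,KL^+(j/m\,\|\,\epsilon)$$

The integer $q$ nearest to $q^*$ has $G(q)\ge G(q^*)-1/8$. Since $\sqrt8\,e^{1/8}<4$, the upper bound follows.

For the lower bound take $d$ large and let $\epsilon'=\epsilon/(1-m/d)$. Let $y=1$. With probability $1-\epsilon'$ let $x=e_0$, and otherwise let $x$ be uniform on $e_1,\dots,e_d$. The vector $u$ is then the sum of the distinct basis vectors in the sample. Unseen basis vectors have score zero, so $\ell\ge\epsilon'(1-m/d)=\epsilon$. If $X$ examples differ from $e_0$ then $N\le X+1$, and $X$ has distribution $\mathrm{Bin}(m,\epsilon')$. Now let $d\to\infty$. □

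To derive (3), define $\epsilon_j>j/m$ for $j=1,\dots,m-1$ by $m\,KL^+(j/m\|\epsilon_j)=\ln(4m^{3/2}/\delta)$. By Theorem 2, each event $\{N\le j,\ \ell\ge\epsilon_j\}$ has probability at most $\delta/m$. If none of them occurs, taking $j=\lceil N\rceil$ gives (3). When $\lceil N\rceil\ge m$ the left side of (3) is zero.

Next take $j=\lfloor m/k\rfloor$ in the lower bound of Theorem 2 and $j=\lceil m/k\rceil$ in the upper bound. The usual asymptotics of binomial tails then give the thermodynamic limit of the SVM.

**Corollary 1.** *Fix $k>1$ and $\epsilon\in(0,1)$, and let $\pi_m=\sup_D\mathrm P[m\gamma^2\ge k,\ \ell_0(w_S,D)\ge\epsilon]$. If $\epsilon<1/k$ then $\pi_m\to1$. If $\epsilon>1/k$ we have the following.*

$$\lim_{m\to\infty}\frac1m\ln\frac1{\pi_m}=KL^+\left(\frac1k\,\Big\|\,\epsilon\right)$$

The corollary does not depend on counting a zero score as an error. We can give $e_1,\dots,e_d$ an arbitrarily small common negative inner product. This changes $N$ arbitrarily little, and it makes the unseen scores strictly negative whenever $X\ge1$.

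To derive (4), apply Lemma 1 with $t=1/2$ and use $\binom{m+q}{q}\ge m^q/q!$. Averaging over $q\ge0$ with weights $\frac14\left(\frac34\right)^q$ gives the following.

$$\mathrm E\left[e^{3m\ell/8}\,2^{-N}\right]\le4$$

By Markov's inequality, $m\ell\le\frac83\left(N\ln2+\ln\frac4\delta\right)$ with probability at least $1-\delta$. This implies (4).

The unit-norm assumption was used only to get $W(B)\le N$. For arbitrary feature vectors this holds with $N=r^2/\gamma^2$, where $r$ is the largest norm in the training sample. So (3) and (4) also hold for unbounded distributions, as considered in [9], with $\gamma/r$ in place of $\gamma$.

## 4 Offsets and Soft Margins

We first allow an unpenalized offset. The machine now minimizes $\|u\|$ subject to $y_i(u\cdot x_i+b)\ge1$. We keep the notation $N=\|u\|^2=1/\gamma^2$, and $\ell$ is the probability that $y(u\cdot x+b)\le0$. We need the following variant of Theorem 1, which is also proved in the appendix.

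**Lemma 2.** *Let the $z_i$ be unit vectors, let $y_i\in\{-1,1\}$, and suppose (a)–(c) hold for the scores $s_i(B)=u(B)\cdot z_i+y_ib(B)$. Suppose that $\sum_i\alpha_i(B)y_i=0$ for all $B$, and that all the $b(B)$ lie in one interval of length $\eta<1$. Then (5) holds with $W(B)/(1-\eta)^2$ in place of $W(B)$.*

**Theorem 3.** *With probability at least $1-\delta$, if $S$ contains both labels and is separable with an offset, then the following holds.*

$$KL^+\left(\frac{\lceil1/\gamma^2\rceil+1}{m}\,\Big\|\,\ell\right)\le\frac{3\ln m+\ln\frac{24}\delta}{m}$$

*Proof.* The claim is trivial if $N>m$. We redefine $N=\infty$ on such samples and on the samples the theorem excludes.

On the remaining samples the Kuhn-Tucker conditions give $u=\sum_i\alpha_iz_i$, $\sum_i\alpha_iy_i=0$ and $\alpha_i(s_i-1)=0$. Hence $\sum_i\alpha_i=N$. The constraints for one example of each label give $|b|\le\|u\|-1\le\sqrt m-1$.

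Cover this range by at most $6m^{3/2}$ intervals of length $\eta=1/(3m)$. Split the family in the proof of Lemma 1 according to the interval containing $b(B)$, and apply Lemma 2 to each part. We have $N/(1-\eta)^2\le N(1+1/m)\le N+1$. So Lemma 1 holds with $N+1$ in place of $N$ and with $6m^{3/2}$ on the right. The upper bound of Theorem 2 and the derivation of (3) used only Lemma 1, and repeating them gives the claim. □

We now drop the offset and allow samples that are not separable. Fix a convex nonincreasing function $\varphi:R\to R$ and let $u$ minimize the following.

$$\frac12\|u\|^2+\sum_{i=1}^m\varphi(u\cdot z_i)\tag{9}$$

Again $\ell$ is the probability that $y(u\cdot x)\le0$. For the quadratic slack SVM, bound (3) carries over with no loss.

**Corollary 2.** *Let $\varphi(s)=\frac C2\max(0,1-s)^2$ with $C>0$, and let $\xi_i=\max(0,1-u\cdot z_i)$. With probability at least $1-\delta$ we have the following.*

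$$KL^+\left(\frac{\lceil(1+C)\sum_i\xi_i\rceil}{m}\,\Big\|\,\ell\right)\le\frac{\frac32\ln m+\ln\frac4\delta}{m}$$

*Proof.* We use the standard device of giving each example its own coordinate [6]. In the proof of Lemma 1, replace $z_i$ by $\tilde z_i=(z_i,e_i/\sqrt C)$.

The minimizer of (9) is $u=\sum_i\alpha_iz_i$ with $\alpha_i=C\xi_i$. The vector $\sum_i\alpha_i\tilde z_i$ gives a retained example the score $u\cdot z_i+\xi_i\ge1$, with equality when $\alpha_i>0$. It gives a deleted example the score $u\cdot z_i$. So (a)–(c) hold as before, and $W=(1+1/C)\sum_i\alpha_i=(1+C)\sum_i\xi_i$. This quantity is positive, since $\xi_i=0$ for all $i$ would force $u=0$ and hence $\xi_i=1$. Lemma 1 holds with it in place of $N$, and the derivation of (3) applies. □

For general $\varphi$, including the hinge and logistic losses, the minimizer is $u=\sum_i\alpha_iz_i$, where $\alpha_i\ge0$ and $-\alpha_i$ is a subgradient of $\varphi$ at $s_i=u\cdot z_i$. If there are several such vectors $\alpha$, we take the one of least norm. Define the following.

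$$\hat\ell=\frac{|\{i:s_i<1\}|}m,\qquad A=\frac1m\sum_{i:\,s_i\ge1}\alpha_i$$

**Theorem 4.** *With probability at least $1-\delta$ the minimizer of (9) satisfies the following, where the middle term is zero if $A=0$.*

$$\ell\le\hat\ell+A\left(1+\ln^+\frac1A\right)+4\sqrt{\frac{\ln(m^2/\delta)}m}$$

*Proof.* Let $\rho=\sqrt{\ln(m^2/\delta)/m}$. Then $\rho\ge1/m$, and we may assume $\rho\le1/2$.

Draw $m+q$ examples. Let $\mathcal F$ consist of the sets $B$ of size $q$ such that the machine trained on the other examples errs on all of $B$. For an index set $R$, let $\mathcal F_R$ consist of those $B\in\mathcal F$ such that $R$ contains $B$ and contains no retained example of score below one. Subgradients of a convex function are monotone, so (c) holds and $\mathcal F_R$ is a deletion family over $R$.

Apply Theorem 1 to $\mathcal F_R$ with $t=1-\lambda$. Then average over a random $R$ that contains each index independently with probability $\rho$. A given $B\in\mathcal F$ lies in $\mathcal F_R$ with probability $\rho^q(1-\rho)^{m\hat\ell(B)}$. Given this event, $W(B)$ has mean $\rho mA(B)$. Jensen's inequality therefore gives the following.

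$$\sum_{B\in\mathcal F}\big(\rho(1-\lambda)\big)^q\,(1-\rho)^{m\hat\ell(B)}\,\lambda^{\rho mA(B)}\le1$$

Take expectations as in Lemma 1 and use $\binom{m+q}{q}\ge m^q/q!$. Averaging over $q\ge0$ with weights $\rho(1-\rho)^q$ gives the following.

$$\mathrm E\left[e^{m\rho(1-\rho)(1-\lambda)\ell}\,(1-\rho)^{m\hat\ell}\,\lambda^{\rho mA}\right]\le\frac1\rho$$

Apply Markov's inequality with failure probability $\delta/m$ to each $\lambda\in\{1/m,\dots,(m-1)/m\}$. We have $\ln\frac m{\rho\delta}\le m\rho^2$ and $\ln\frac1{1-\rho}\le\rho+\rho^2$. So with probability at least $1-\delta$, all of these $\lambda$ satisfy the following.

$$(1-\rho)(1-\lambda)\ell\le(1+\rho)\hat\ell+A\ln\frac1\lambda+\rho$$

Hence $\ell\le\hat\ell+\lambda+A\ln\frac1\lambda+3\rho$, which is also true for $\lambda=1$. If $A\le1$, let $\lambda$ be the least positive multiple of $1/m$ with $\lambda\ge A$. Then $\lambda\le A+\rho$ and the claim follows. If $A>1$ the claim is trivial. □

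To compare this with [13], suppose $u\ne0$ and put $w=u/\|u\|$ and $\gamma=1/\|u\|$. Then $\hat\ell\le\ell_\gamma(w,S)$. The identity $\|u\|^2=\sum_i\alpha_is_i$ gives the following.

$$A\le\frac1k+\frac1m\sum_{i:\,s_i<0}\alpha_i|s_i|$$

So on samples where no training score is negative, however many scores fall inside the margin, Theorem 4 gives the following.

$$\ell_0(w,D)\le\ell_\gamma(w,S)+\frac{1+\ln^+k}k+4\sqrt{\frac{\ln(m^2/\delta)}m}\tag{10}$$

The bounds over all $w$ in [13, 12] contain a term of order at least $\sqrt{\ell_\gamma(w,S)/k}$, and (10) has no such term. Unlike (3), bound (10) is not claimed to be sharp. We do not know whether its term $(\ln^+k)/k$ can be removed.

## 5 Appendix: Proof of the Deletion Theorem

We may assume $\mathcal F$ is nonempty. Let $\nu$ be a distribution on $\mathcal F$ with entropy $H(\nu)$. We regard $u$, $s_i$ and $\alpha_i$ as functions of a random set $B\sim\nu$. For $i\in R$ define the following.

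$$p_i=\mathrm P[i\in B],\qquad\bar\alpha_i=\mathrm E[\alpha_i],\qquad a_i=\bar\alpha_i\|z_i\|^2$$

Let $I$ be the set of $i\in R$ with $p_i>0$ and $a_i>0$. For $i\in I$ and a scalar or vector valued function $f$ of $B$, define the following difference of two averages.

$$L_if=\frac{\mathrm E[\alpha_if]}{\bar\alpha_i}-\mathrm E[f\mid i\in B]$$

Let $g_i=L_is_i$. By (a), the first average involves only sets that omit $i$. So (a) and (b) give $g_i\ge1$. Finally let $V=\mathrm E\|u-\mathrm Eu\|^2$.

We first bound $V$ from above. The next lemma adapts the variance identity of [9] to condition (c).

**Lemma 3 (after Hanneke and Kontorovich).** *Every $\nu$ satisfies $V\le\sum_{i\in I}p_i\bar\alpha_ig_i$.*

*Proof.* Let $B'$ be an independent copy of $B$, and mark its quantities with primes. We have the following.

$$2V=\mathrm E\|u-u'\|^2=\sum_{i=1}^n\mathrm E\left[(\alpha_i-\alpha_i')(s_i-s_i')\right]\tag{11}$$

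The product is zero if $i$ lies in both sets, and by (c) it is nonpositive if $i$ lies in neither. If $i$ lies only in $B'$ it equals $\alpha_i(s_i-s_i')$, and the remaining case is symmetric. Since $\alpha_i=0$ for $i\in B$, we get the following.

$$V\le\sum_{i=1}^n\mathrm E\left[\alpha_i\,1[i\in B']\,(s_i-s_i')\right]$$

The terms with $i\notin I$ vanish. By independence, each of the others equals $p_i\bar\alpha_ig_i$. □

The main step is the following entropy inequality. We prove it by examining second derivatives at an extremal distribution. Tilting a distribution by linear functions of a random vector, as we do with $u$, is the basic step of Eldan's stochastic localization [5].

**Lemma 4.** *Every $\nu$ satisfies $H(\nu)\le\sum_{i\in R}\Psi(p_i,a_i)$.*

*Proof.* Fix $c>1$ and let $F(\nu)=H(\nu)-c\sum_{i\in R}\Psi(p_i,a_i)$. This function is continuous on a simplex, so it has a maximizer $\nu$. We will show that $\nu$ is a point mass. Since $\Psi\ge0$, it then follows that $F\le0$ everywhere, and letting $c\to1$ proves the lemma.

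Let $f$ be a real function of $B$, and let $\nu_\tau=(1+\tau(f-\mathrm Ef))\nu$. For small $|\tau|$ this is a distribution with the same support as $\nu$, so the terms $\Psi(p_i,a_i)$ with $i\notin I$ stay zero. The second derivative of $H(\nu_\tau)$ at zero is $-\mathrm{Var}f$.

For $i\in I$, both $p_i$ and $a_i$ are affine in $\tau$. Their derivatives at zero satisfy $\dot a_i/a_i-\dot p_i/p_i=L_if$. Differentiating (6) twice gives the following at $\tau=0$.

$$\frac{d^2}{d\tau^2}\Psi(p_i,a_i)=\frac{(\dot p_i+\dot a_i)^2}{p_i+a_i}-\frac{\dot p_i^2}{p_i}-\frac{\dot a_i^2}{a_i}=-\frac{p_ia_i}{p_i+a_i}(L_if)^2$$

Since $\nu$ is a maximizer, the second derivative of $F(\nu_\tau)$ at zero is nonpositive. So every $f$ satisfies the following.

$$\mathrm{Var}f\ge c\sum_{i\in I}\frac{p_ia_i}{p_i+a_i}(L_if)^2\tag{12}$$

We use (12) twice. First fix $i\in I$ and let $f=1[i\in B]$. Then $L_if=-1$, and keeping only the $i$th term gives $p_i(1-p_i)\ge p_ia_i/(p_i+a_i)$. This rearranges to the following.

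$$p_i+a_i\le1\tag{13}$$

Second, sum (12) over the coordinates of $u$. Since $z_i\cdot L_iu=g_i$, the Cauchy-Schwarz inequality gives the following.

$$a_i\|L_iu\|^2\ge\bar\alpha_ig_i^2\tag{14}$$

Combining the summed inequality with (13), (14), the bound $g_i\ge1$ and Lemma 3, we get the following.

$$V\;\ge\;c\sum_{i\in I}p_ia_i\|L_iu\|^2\;\ge\;c\sum_{i\in I}p_i\bar\alpha_ig_i^2\;\ge\;c\sum_{i\in I}p_i\bar\alpha_ig_i\;\ge\;cV$$

Since $c>1$, we have $V=0$, so $u$ is constant on the support of $\nu$. By (a) and (b), two distinct members of $\mathcal F$ differ by at least one in some score. Hence $\nu$ is a point mass. □

To prove Theorem 1, let $Z$ be the sum in (5) and take $\nu(B)=t^{|B|}(1-t)^{W(B)}/Z$. By (6) and Lemma 4 we have the following.

$$\ln Z=H(\nu)-\sum_{i\in R}\left(p_i\ln\frac1t+a_i\ln\frac1{1-t}\right)\le H(\nu)-\sum_{i\in R}\Psi(p_i,a_i)\le0$$

To prove Lemma 2, we repeat the argument with $a_i=\bar\alpha_i\|z_i\|^2/(1-\eta)^2$. The relation between the scores and $u$ was used in three places.

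- Formula (11) still holds, because $\sum_i(\alpha_i-\alpha_i')y_i=0$ cancels the offsets.
- Formula (14) still holds, because $|L_ib|\le\eta$ gives $z_i\cdot L_iu\ge g_i-\eta\ge(1-\eta)g_i$.
- If $u$ is constant on the support of $\nu$, then each score varies by at most $\eta<1$, so $\nu$ is again a point mass. □
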